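# Uniform Convergence Without Independence: Haussler's Bound for Spread Samples

Claude

*Autonomous unpublished manuscript*

**Abstract:** Haussler's uniform convergence theorem bounds the probability that an independent sample gives a poor estimate, in relative terms, of the mean of some function in a bounded class. We replace independence by an upper bound on correlations of a single order. A sample is $(k,K)$-*spread* if its $k$-point correlation measure is at most $K^k$ times that of a Poisson sample. We show that, for a countable bounded class and a spread sample of sufficient size, the failure probability is at most $N(p_1+e^{-k})$. Here $p_1$ is the worst failure probability of one function at a smaller tolerance, and $N$ is the distribution-free $L^1$ covering number at one radius, of the order of Haussler's radius divided by $K$.

It follows that Haussler's distribution-free bound holds for negatively correlated and determinantal samples, with the same exponent and with changes only in absolute constants. For classes of finite pseudo dimension, so does the optimal sample size of Li, Long and Srinivasan. Samples that estimate single functions better than independent samples do keep this advantage uniformly, apart from the factor $N$ and the term $e^{-k}$. The main tool is a bound on the expected maximum of a product of $k$ function values in terms of one covering number.

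# 1 Introduction

The decision theoretic model of learning in [Hau92] rests on one inequality, which says that a sample of moderate size estimates the risks of all decision rules at once. The inequality has been sharpened many times, and for independent examples its order of magnitude is well understood. Its proof, however, exchanges examples with those of a second sample, and this step relies on independence. Several situations are therefore left out.

1. Samples are often designed. Dependent rounding and determinantal sampling make the examples repel one another, and exchanging examples between two such samples changes their law.

2. Samples are often produced from few random bits, so that only small groups of examples are independent.

3. A designed sample may estimate each fixed mean much better than an independent one. A bound obtained by comparison with random signs does not register this gain.

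Dependent sources of examples are among the open directions listed in [Hau92, Section 8]. We give a theorem that covers all three situations. It reduces uniform convergence to convergence for a single function, under a one-sided assumption on the sample.

## 1.1 Overview of the framework

Let $\mathbf F$ be a class of functions from a set $Z$ into $[0,M]$, and let $P$ be a distribution on $Z$. For a random sample $z_1,\dots,z_m$, write $Pf$ for the mean of $f$ and $P_mf=\frac1m\sum_i f(z_i)$ for its estimate. For $\nu>0$, errors are measured in the metric
$$d_\nu(r,s)=\frac{|r-s|}{\nu+r+s}.$$
We compare the uniform and the individual failure probabilities,
$$p(\alpha)=\Pr\big(\exists f\in\mathbf F:\ d_\nu(P_mf,Pf)>\alpha\big),\qquad p_1(\alpha)=\sup_{f\in\mathbf F}\Pr\big(d_\nu(P_mf,Pf)>\alpha\big).$$

The *capacity* $\mathcal C(\epsilon)=\mathcal C(\epsilon,\mathbf F)$ is the supremum, over all distributions $Q$, of the least number of $L^1(Q)$ balls of radius $\epsilon$ that cover $\mathbf F$. The main theorem of [Hau92] (Theorems 2 and 3 there, the former credited to Pollard) concerns independent draws from $P$ and is stated with random covering numbers. Its distribution-free form, which is the one used in the applications of that paper, is
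$$p(\alpha)\le 4\,\mathcal C(\alpha\nu/8)\,e^{-\alpha^2\nu m/8M}\qquad(0<\alpha<1).\tag{1}$$

We assume instead that the sample is $(k,K)$-spread. Roughly, $k$ examples picked at random from the sample are at most $K^k$ times as likely to fall in any given subset of $Z^k$ as $k$ independent draws from $P$. No two examples need be independent, and no mixing is required.

## 1.2 Summary and discussion of the results

Theorem 1 gives an absolute constant $c>0$ such that, for a countable class and a $(k,K)$-spread sample,
$$p(\alpha)\le\mathcal C\!\left(\frac{c(\alpha-\beta)\nu}{K}\right)\big(p_1(\beta)+e^{-k}\big)\qquad\text{if }0\le\beta<\alpha\text{ and }m\ge\frac{4kM}{(\alpha-\beta)\nu}.\tag{2}$$
Thus the union bound over a cover is valid, with a small additional term, although the cover is chosen before the sample is seen. The condition on $m$ is linear in $1/(\alpha-\beta)$. The quadratic dependence on $\alpha$ in (1) comes entirely from $p_1$.

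We derive the following consequences.

- Inequality (1), with other absolute constants in place of $4$ and $1/8$ in the prefactor and radius, holds for negatively correlated and determinantal samples. There is a corresponding bound under limited independence (Corollary 1).
- For pseudo dimension $d$ and $\nu\le M$, such samples achieve the sample size $O\big(\frac{M}{\alpha^2\nu}(d\ln\frac{2eM}{\nu}+\ln\frac1\delta)\big)$ (Corollary 2). The same holds for Lipschitz feedforward networks, with the corresponding capacity bound.
- Under determinantal sampling, the uniform error over a VC class is governed by the actual variances of the counts (Corollary 3).

Theorem 2 is a distribution-specific version of (2). It uses random covering numbers at a smaller radius.

For independent samples, Li, Long and Srinivasan [LLS01] proved the sample size displayed above and showed that it is optimal. Recent work treats relative deviations of VC-subgraph classes [Por26] and the optimal scale of the fat-shattering dimension [AHMW26]. We do not improve the order of these results for independent samples. Our improvement lies in the samples allowed, and in the use of their own single-function behavior.

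For dependent samples, uniform bounds are known under $\beta$-mixing [ND93, Yu94] and under Dobrushin's condition [DDDJ19, Dob26]. When each example has a bounded density given the past, one can couple the sample with an independent one [HRS21]. For ergodic processes there is convergence without a rate [AN10]. Spreadness implies none of these hypotheses.

Bounds for a single function are classical under negative correlation [PS97] and limited independence [BR94, SSS95]. They extend to a class by a union bound over all of its members, as in [GR97], but the result then depends on the size of $Z$. Determinantal samples are treated in [BGST24] for finite-dimensional spaces and Lipschitz-parametrized classes. We know of no earlier bound for these samples that depends on the class only through its capacity.

## 1.3 Overview of methods used

We replace each $f$ by a nearby member $\pi f$ of an $L^1(P)$ cover. The task is to show that all the remainders $g=|f-\pi f|$ stay small on the sample. If some $P_mg$ is large, then many $k$-tuples of examples have a large product $g(z_{i_1})\cdots g(z_{i_k})$. Counting tuples in this way is the method of [SSS95]. Spreadness lets us pass to independent points, where we must bound the expected maximum of the product over $g$.

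This expected maximum is an unnormalized Shtarkov integral [Sht87]. Such integrals have been bounded using covers in sup-norm metrics [BFR20, JPR25]. Our Theorem 3 needs only the $L^1$ capacity at the scale of the means. Its proof combines a counting lemma for weighted Hamming distances with a potential argument, in the spirit of the halving algorithm [Lit88] and of hypergraph containers [BMS15, ST15].

The spread condition itself is not new. It is the Ruelle bound of statistical mechanics [Rue70], imposed at one order. We take the name, and the idea of comparing spread laws with product laws for nonnegative functions, from work on thresholds and selector processes [FKNP21, PP24].

## 1.4 Organization of the paper

Section 2 defines spread samples and gives examples. Section 3 contains the main theorem, and Section 4 sharpens it for classes of polynomial capacity. Section 5 gives applications, and Section 6 shows which features of the main theorem are necessary. The proof of the product inequality is in the appendix.

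## 1.5 Notational conventions

All functions are measurable, and $\mathbf F$ is countable. The results extend at once to a class having a countable subclass of which every member is a pointwise limit. In the proofs we take $\mathbf F$ finite. This loses nothing: the failure event is an increasing union over finite subclasses, and our bounds do not increase on passing to a subclass.

Balls are closed, and their centers need not belong to the class. We write $\mathcal N(\epsilon,\mathbf F_{|\vec y})$ for the covering number in $L^1$ of the empirical distribution of $\vec y$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. We put $\|X\|_k=(\mathbf E|X|^k)^{1/k}$ and $\Delta f=P_mf-Pf$.

We use three facts from [Hau92]. The function $d_\nu$ is a metric. It satisfies $d_\nu(r,s)\le|r-s|/\nu$. Finally, a class of pseudo dimension at most $d$, where $d\ge1$, satisfies
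$$\mathcal C(\epsilon)\le(2eM/\epsilon)^{2d}\qquad(0<\epsilon\le M),\tag{3}$$
by Theorem 10 there. For indicator functions the pseudo dimension is the VC dimension.

# 2 Spread samples

**Definition 1** *Let $k\ge1$ be an integer and let $K\ge1$. A random sample $z_1,\dots,z_m$ is* $(k,K)$-spread *with respect to $P$ if, for every $\phi:Z^k\to[0,\infty)$,*
$$\mathbf E\sum_{i_1,\dots,i_k\ \mathrm{distinct}}\phi(z_{i_1},\dots,z_{i_k})\le(Km)^k\int\phi\,dP^k.\tag{4}$$

We will refer to four kinds of samples.

**(a) Independent and $k$-wise independent samples.** The examples need not be identically distributed, and $P$ is the average of their laws.

**(b) Negatively correlated samples.** Here $Z$ is finite, the sample lists a random $m$-element subset $\Sigma$, and $P(z)=\Pr(z\in\Sigma)/m$. We require that for all $D\subseteq Z$,
$$\Pr(D\subseteq\Sigma)\le\prod_{z\in D}mP(z),\qquad\Pr(D\cap\Sigma=\emptyset)\le\prod_{z\in D}(1-mP(z)).$$
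Examples are sampling without replacement, dependent rounding with prescribed inclusion probabilities [Sri01], and swap rounding in matroids [CVZ10].

**(c) Determinantal samples.** Given orthonormal functions $e_1,\dots,e_m$ in a space $L^2(\sigma)$, the sample has density $|\det(e_a(z_i))|^2/m!$ with respect to $\sigma^m$. The distribution $P$ has density $\frac1m\sum_a|e_a|^2$.

**(d) Samples with bounded conditional laws.** The law of $z_i$ given $z_1,\dots,z_{i-1}$ is at most $KP$.

**Lemma 1** *A $k$-wise independent sample is $(k,1)$-spread. Samples of kinds (b) and (c) are $(k,1)$-spread for all $k$. Samples of kind (d) are $(k,K)$-spread for all $k$.*

**Proof.** In case (a), each term on the left of (4) is the integral of $\phi$ against a product of marginals. Adding the corresponding integrals for repeated indices gives $m^k\int\phi\,dP^k$. Case (b) is the first of the two defining inequalities.

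In case (c), the left side of (4) equals $\int\phi\,\det(\kappa(y_i,y_j))_{i,j\le k}\,d\sigma^k$, where $\kappa(y,y')=\sum_ae_a(y)\overline{e_a(y')}$ [HKPV06]. By Hadamard's inequality the determinant is at most $\prod_i\kappa(y_i,y_i)$.

In case (d), successive conditioning shows that any $k$ of the examples have joint law at most $K^kP^k$. □

We also record the standard estimates for one function.

**Lemma 2** *Let $u:Z\to[0,M]$. For independent, negatively correlated and determinantal samples, and $0<\beta\le1$,*
$$\Pr\big(d_\nu(P_mu,Pu)>\beta\big)\le2e^{-\beta^2\nu m/M}.\tag{5}$$
*For these samples and all $k\ge1$,*
$$\|\Delta u\|_k\le C\left(\sqrt{kM\,Pu/m}+kM/m\right).\tag{6}$$
*If $k$ is even, (6) also holds for $k$-wise independent samples.*

**Proof.** Scale so that $M=1$. We claim that, for every real $s$,
$$\mathbf Ee^{smP_mu}\le\exp\big(mP(e^{su}-1)\big).$$
For independent samples this follows from $1+x\le e^x$.

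In case (b), let $\xi_z$ indicate that $z\in\Sigma$. For $s\ge0$, each factor $e^{su(z)\xi_z}$ is a nonnegative combination of $1$ and $\xi_z$. For $s<0$, it is a nonnegative combination of $1$ and $1-\xi_z$. Expanding the product shows that its expectation is at most what it would be for independent $\xi_z$, and we again use $1+x\le e^x$.

In case (c), Andréief's identity gives
$$\mathbf Ee^{smP_mu}=\det(I+\Gamma),\qquad\Gamma_{ab}=\int(e^{su}-1)e_a\overline{e_b}\,d\sigma.\tag{7}$$
The matrix $I+\Gamma$ is positive definite, so its determinant is at most $e^{\operatorname{tr}\Gamma}$. This proves the claim.

The claim yields Bernstein's inequality,
$$\Pr(|\Delta u|>x)\le2\exp\left(-\frac{mx^2}{2Pu+2x/3}\right).$$
Integrating it gives (6). For (5), put $\mu=Pu$ and $x=\beta(\nu+\mu)$, and use $(\nu+\mu)^2\ge\nu\big(2\mu+\frac23(\nu+\mu)\big)$. Finally, for even $k$ the moment $\mathbf E(\Delta u)^k$ depends only on the joint laws of $k$ examples at a time. □

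# 3 Uniform estimates of means from spread samples

## 3.1 The main theorem

**Theorem 1** *There are absolute constants $C,c>0$ with the following property. Let $\mathbf F$ be a countable class of functions from $Z$ into $[0,M]$, and let the sample be $(k,K)$-spread with respect to $P$. Let $\nu>0$ and $0\le\beta<\alpha$, put $\gamma=(\alpha-\beta)\nu$, and assume $m\ge4kM/\gamma$. Then, for every $\epsilon>0$ with $\mathcal C(\epsilon)<\infty$,*
$$p(\alpha)\le\mathcal C(\epsilon)\,p_1(\beta)+\mathcal C(\epsilon)^5\left(\frac{CK\epsilon}{\gamma}\right)^k.\tag{8}$$
*In particular,*
$$p(\alpha)\le\mathcal C(c\gamma/K)\,\big(p_1(\beta)+e^{-k}\big).\tag{9}$$
*Both bounds remain true if $d_\nu(r,s)$ is replaced by $|r-s|/\nu$ in the definitions of $p$ and $p_1$.*

The capacity may be replaced by a random covering number, at the cost of squaring the radius.

**Theorem 2** *Under the assumptions of Theorem 1, put $\epsilon=c\gamma/(KM)$ and $n=\lceil k/\epsilon\rceil$. Let $S=\mathbf E\,\mathcal N(M\epsilon^2,\mathbf F_{|\vec y})$, where $\vec y$ consists of $n$ independent draws from $P$. Then*
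$$p(\alpha)\le2S\,\big(p_1(\beta)+e^{-k}\big).$$

For indicator functions, $S$ is at most the expected number of distinct restrictions of $\mathbf F$ to $\vec y$. For real-valued classes, squaring the radius can increase the covering number enormously, or make its supremum over distributions infinite. Most of the work in this paper goes into avoiding that loss in Theorem 1. Theorem 2 is proved in Section 8.2.

## 3.2 Reduction to a product inequality

For a finite class $G$ of nonnegative functions, define
$$\tau_k(G)=\int\max_{g\in G}\prod_{i=1}^kg(y_i)\,dP^k(\vec y).$$
If $G$ consists of one function of mean $\epsilon$, then $\tau_k(G)=\epsilon^k$. The next theorem, proved in Section 8.1, says that a whole class behaves similarly, up to a power of its capacity.

**Theorem 3** *Let $G$ be a finite nonempty class of bounded nonnegative functions, with $Pg\le2\epsilon$ for all $g\in G$. Then for every $k\ge1$,*
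$$\tau_k(G)\le(C\epsilon)^k\,\mathcal C(\epsilon,G)^4.$$

The constant does not depend on the bound on the functions. Three short lemmas now give Theorem 1.

**Lemma 3** *For every $\epsilon>0$ there is a map $\pi:\mathbf F\to\mathbf F$ taking at most $\mathcal C(\epsilon)$ values, with $P|f-\pi f|\le2\epsilon$ for all $f$, such that $G=\{|f-\pi f|:f\in\mathbf F\}$ satisfies*
$$\tau_k(G)\le(C\epsilon)^k\,\mathcal C(\epsilon)^5.$$

**Proof.** An $\epsilon$-cover in $L^1(P)$ splits $\mathbf F$ into at most $\mathcal C(\epsilon)$ cells of diameter at most $2\epsilon$. Let $\pi$ send each cell to one of its members.

For a value $h$ of $\pi$, put $G_h=\{|f-h|:\pi f=h\}$. The map $f\mapsto|f-h|$ is a contraction in every $L^1(Q)$, so $\mathcal C(\epsilon,G_h)\le\mathcal C(\epsilon)$. Apply Theorem 3 to each $G_h$, and use $\tau_k(G)\le\sum_h\tau_k(G_h)$. □

**Lemma 4** *If $G$ is a finite class of functions into $[0,M]$ and the sample is $(k,K)$-spread, then*
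$$\mathbf E\Big(\max_{g\in G}P_mg-kM/m\Big)_+^k\le K^k\tau_k(G).$$

**Proof.** Let $a_1,\dots,a_m\in[0,M]$ have sum $s$. Then
$$\sum_{i_1,\dots,i_k\ \mathrm{distinct}}a_{i_1}\cdots a_{i_k}\ge(s-kM)_+^k.$$
Indeed, if we sum over one index at a time, each sum omits fewer than $k$ of the $a_i$. Take $a_i=g(z_i)$ for a maximizing $g$. Each product on the left is at most $\phi(z_{i_1},\dots,z_{i_k})$, where $\phi(\vec y)=\max_g\prod_ig(y_i)$. Now apply (4). □

**Lemma 5** *Under the assumptions of Theorem 1, let $\pi:\mathbf F\to\mathbf F$ take at most $N$ values, with $P|f-\pi f|\le\gamma/2$ for all $f$. Put $G=\{|f-\pi f|:f\in\mathbf F\}$. Then*
$$p(\alpha)\le Np_1(\beta)+(4K/\gamma)^k\tau_k(G).$$

**Proof.** By the triangle inequality,
$$d_\nu(P_mf,Pf)\le d_\nu(P_m\pi f,P\pi f)+\frac{P_m|f-\pi f|+P|f-\pi f|}{\nu}.$$
Except with probability $Np_1(\beta)$, the first term on the right is at most $\beta$ for all $f$. In that case the left side can exceed $\alpha$ only if $\max_GP_mg>\gamma/2$. Since $kM/m\le\gamma/4$, Lemma 4 and Markov's inequality bound the probability of this event by $(4K/\gamma)^k\tau_k(G)$. The argument is the same for the metric $|r-s|/\nu$. □

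**Proof of Theorem 1.** If $\epsilon>\gamma/4$, then (8) is trivial for $C\ge4$. Otherwise it follows from Lemmas 3 and 5.

For (9), take $c=e^{-5}/C$, $\epsilon=c\gamma/K$ and $N=\mathcal C(\epsilon)$. The last term of (8) becomes $(Ne^{-k})^5$. This is at most $Ne^{-k}$ unless $Ne^{-k}>1$, in which case (9) is trivial. □

The proof tolerates a small violation of spreadness. If (4) holds only after adding $\zeta m^k\sup\phi$ to its right side, then Lemma 4 gains the term $\zeta M^k$. The bounds (8) and (9) then hold with the extra term $\zeta(4M/\gamma)^k$.

# 4 Classes of polynomial capacity

When the capacity is polynomial in $1/\epsilon$, a bound that uses a single radius loses a factor $\ln(1/\alpha)$ in the sample size. As in [LLS01], chaining removes this factor. Lemmas 3 and 4 control the remainder at the end of the chain.

**Theorem 4** *Let $\mathbf F$ be a countable class of functions into $[0,M]$, with $\mathcal C(\epsilon)\le(BM/\epsilon)^d$ for $0<\epsilon\le M$, where $B\ge e$ and $d\ge1$. Let $0<\nu\le M$, $0<\alpha<1$ and $k\ge10d\ln(BM/\nu)$. Suppose that the sample is $(k,K)$-spread, and that (6) holds for this $k$ and all $u:Z\to[0,M]$, with $K$ in place of $C$. Then*
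$$m\ge\frac{CK^2Mk}{\alpha^2\nu}\qquad\text{implies}\qquad p(\alpha)\le e^{-k}.$$

**Proof.** Scale so that $M=1$. Put $r_j=2^{-j}\nu$ and $N_j=(2^{j+1}B/\nu)^d$. Let $J$ be the largest integer with $r_J\ge k/m$; the assumption on $m$ gives $J\ge0$. Since $k\ge10d\ln(B/\nu)\ge10d$,
$$N_j^{1/k}\le2\cdot2^{j/10}.$$
Lemma 3 with $\epsilon=r_j/2$ gives maps $\pi_j$, taking at most $N_j$ values, with $P|f-\pi_jf|\le r_j$. Write
$$f=\pi_0f+\sum_{j=1}^J(\pi_jf-\pi_{j-1}f)+(f-\pi_Jf).$$
We bound the three parts in turn, using $\|\max_{i\le N}|X_i|\|_k\le N^{1/k}\max_i\|X_i\|_k$.

First, $\nu+P\pi_0f\le2(\nu+Pf)$ and $k\le\nu m$. So (6) gives
$$\Big\|\max_f\frac{|\Delta\pi_0f|}{\nu+Pf}\Big\|_k\le CK\sqrt{\frac{k}{\nu m}}.$$

Second, there are at most $N_j^2$ differences $u=\pi_jf-\pi_{j-1}f$, and each has $P|u|\le3r_j$. Apply (6) to the positive and negative parts of $u$. Since $r_j\ge k/m$,
$$\big\|\max_u|\Delta u|\big\|_k\le CK2^{j/5}\sqrt{kr_j/m}=CK2^{-3j/10}\sqrt{k\nu/m}.$$
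The sum over $j$ is at most $CK\sqrt{k\nu/m}$.

Third, Lemmas 3 and 4 give
$$\big\|\max_f|\Delta(f-\pi_Jf)|\big\|_k\le r_J+\frac km+CKN_J^{5/k}r_J\le CK2^{J/2}r_J=CK\sqrt{\nu r_J}.$$
Since $r_J<2k/m$, this too is at most $CK\sqrt{k\nu/m}$.

Divide the last two contributions by $\nu$. As $d_\nu(P_mf,Pf)\le|\Delta f|/(\nu+Pf)$, we obtain
$$\big\|\max_fd_\nu(P_mf,Pf)\big\|_k\le CK\sqrt{\frac{k}{\nu m}}.$$
The assumption on $m$ makes this at most $\alpha/e$, and Markov's inequality completes the proof. □

# 5 Some applications in sampling and learning

We begin with the promised extension of (1).

**Corollary 1** *Let $\mathbf F$ be a countable class of functions into $[0,M]$, and let $\nu>0$ and $0<\alpha<1$. For independent, negatively correlated and determinantal samples,*
$$p(\alpha)\le5\,\mathcal C(c\alpha\nu)\,e^{-\alpha^2\nu m/8M}.$$
*For $k$-wise independent samples, with $k$ even and $2\le k\le c\alpha^2\nu m/M$,*
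$$p(\alpha)\le2\,\mathcal C(c\alpha\nu)\,e^{-k}.$$

**Proof.** Use (9) with $\beta=\alpha/2$ and $K=1$. For the first bound take $k=\lfloor\alpha\nu m/8M\rfloor$; if this is zero, the bound is trivial. By (5),
$$p_1(\alpha/2)+e^{-k}\le2e^{-\alpha^2\nu m/4M}+e\cdot e^{-\alpha\nu m/8M}\le5e^{-\alpha^2\nu m/8M}.$$
For the second bound, (6) gives $\|d_\nu(P_mf,Pf)\|_k\le C\sqrt{kM/(\nu m)}\le\alpha/2e$ when $c$ is small. Hence $p_1(\alpha/2)\le e^{-k}$. □

**Corollary 2** *Let $\mathbf F$, $B$, $d$, $\nu$ and $\alpha$ be as in Theorem 4. For $0<\delta<1$, put $L=d\ln(BM/\nu)+\ln(1/\delta)$. If the sample is negatively correlated, determinantal, or $\lceil12L\rceil$-wise independent, then*
$$m\ge\frac{CML}{\alpha^2\nu}\qquad\text{implies}\qquad p(\alpha)\le\delta.$$

**Proof.** Since $L\ge1$, there is an even integer $k$ between $10L$ and $12L$. Apply Theorem 4 with this $k$. By Lemmas 1 and 2, we may take $K$ to be an absolute constant. □

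By (3), a class of pseudo dimension $d$ satisfies the hypothesis with $B=2e$ and exponent $2d$. We thus obtain the sample size of [LLS01], with no dependence on the size of the population $Z$.

To apply this to learning, let $\mathbf F$ be the class of loss functions of a decision rule space. Outside an event of probability $p(\alpha)$, a rule of least empirical risk has risk within $2\alpha$ of the optimum in the metric $d_\nu$. This is the triangle inequality argument of [Hau92, Lemma 1], which makes no use of independence.

For example, consider the feedforward networks of [Hau92, Section 7], with continuous units. Suppose there are $W$ adjustable parameters, the depth is $D$, and the activations lie in an interval of length $R$. Suppose the layers after the first have Lipschitz bounds $b_2,\dots,b_D\ge1$. Let the loss take values in $[0,M]$ and be $c_l$-Lipschitz in the output, for the normalized $L^1$ distance. Theorem 11 and Lemma 6 of that paper give the capacity bound in Corollary 2 with
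$$d=2W,\qquad B=\max\{e,\ 2eRc_lDb_2\cdots b_D/M\}.$$
These networks can therefore be learned from any of the samples in Corollary 2, at the same order of sample size that the corollary gives for independent examples.

The last application shows how an advantage for single functions is inherited by a class.

**Corollary 3** *Let $\mathbf F$ be a countable class of indicator functions with VC dimension at most $d$, where $d\ge1$. Let the sample be determinantal, with $m\ge2$. Put $V=\sup_f\mathbf{Var}(mP_mf)$ and $L=d\ln m+\ln(1/\delta)$, where $0<\delta<1$. With probability at least $1-\delta$,*
$$\sup_{f\in\mathbf F}|P_mf-Pf|\le C\,\frac{\sqrt{VL}+L}{m}.$$

**Proof.** When $u$ is an indicator, the matrix in (7) is $e^s-1$ times a matrix with eigenvalues in $[0,1]$. So $mP_mf$ is distributed as a sum of independent Bernoulli variables, as observed in [HKPV06]. By Bernstein's inequality, $|\Delta f|$ exceeds $\beta=(\sqrt{2Vk}+k)/m$ with probability at most $2e^{-k}$.

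Apply (9) for the absolute difference, with $\nu=1$ and $\gamma=4k/m$. By (3), $\mathcal C(c\gamma)\le m^{Cd}$. The supremum therefore exceeds $\beta+\gamma$ with probability at most $3m^{Cd}e^{-k}$. Take $k$ to be a large enough constant multiple of $L$, rounded up. □

For fixed $d$ and $\delta$, this is $o(m^{-1/2})$ whenever $V=o(m/\ln m)$.

# 6 Limits of the main theorem

In the first two examples we take $\alpha=1/2$ and $\beta=\nu=1/4$. All the functions in this section are indicators.

**The order of the correlations.** We use the polynomial construction of [Jof74]. Let $2\le d\le m\le q$, with $q>16$ prime. Let $P$ be uniform on $\mathbb F_q^2$, and let $\mathbf F$ consist of the graphs of polynomials of degree less than $d$. Two graphs share fewer than $d$ points, so the VC dimension is at most $d$.

Choose a graph uniformly at random, and then choose $m$ distinct points on it uniformly at random. Any $d$ given points all belong to the sample with probability at most $q^{-d}(m/q)^d$. The sample is therefore $(d,1)$-spread.

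The chosen graph has estimate $1$ and mean $1/q$, so $p(\alpha)=1$. A fixed graph meets the sample with probability at most $m/q$, so $p_1(\beta)\le m/q$. Letting $q\to\infty$, we see that the capacity and $p_1$ alone cannot control $p$. By (3), the term $e^{-k}$ in (9) also cannot be replaced by $e^{-\omega(k)}$.

This example explains the sample length $n$ in Theorem 2. Fix a radius $r$ and $m\ge d/r$, and draw $m$ independent points. With probability tending to one as $q\to\infty$, no graph contains more than $d$ of them. The expected covering number at radius $r$ then tends to $1$. So Theorem 2 would be false if $\vec y$ had length $m$.

**The radius.** Let $K\ge16$ be an integer, let $P$ be uniform on $\{1,\dots,K\}$, and let $\mathbf F$ consist of the singletons. Let $z_1=\dots=z_m$ be one uniform point. This sample is $(k,K)$-spread for all $k$, and
$$p(\alpha)=1,\qquad p_1(\beta)=1/K,\qquad\mathcal C(\epsilon)\le1+1/\epsilon.$$
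Letting $k$ and $m$ grow, we see that a bound of the form (9) requires a radius of at most $1/(K-1)$. The dependence of the radius on $K$ is thus of the right order.

**The sample size.** Let $\mathbf F$ consist of the sets of at most $d$ points in $\{1,\dots,q\}$, and sample $m\ge d$ points without replacement. Fix $\nu>0$, $0<\alpha\le1/2$ and $\beta=\alpha/2$, and let $q\to\infty$. Then $p_1(\beta)\to0$.

If $m<d/(2\alpha\nu)$, then $p(\alpha)\to1$, because some member of $\mathbf F$ has estimate $d/m$. On the other hand, for $k=11d$, inequality (3) shows that the last term of (8) tends to zero with $\epsilon$. Hence the condition $m\ge4kM/\gamma$ cannot be weakened by more than a constant factor.

# 7 Conclusion

Independence plays two roles in Haussler's theorem. It makes each estimate concentrate, and it keeps the sample from settling where a function differs from its representative in a cover. We have shown that the second role can be played by an upper bound on correlations of one order, comparable to the logarithm of the capacity. The first can then be played by whatever concentration the sample happens to have.

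Some limitations remain. Our absolute constants, especially the one in the radius, are much worse than those in (1). The distribution-specific Theorem 2 squares the radius, and we do not know how much of this loss is necessary. We have also not found the least power of the capacity that can stand in Theorem 3.

# 8 Appendix

## 8.1 Proof of the product inequality

We prove Theorem 3 through three lemmas. The first is purely combinatorial. For a vector $x$ of nonnegative integers, write $|x|=\sum_ix_i$.

**Lemma 6** *Let $U\subseteq\{1,\dots,n\}^j$. Suppose that for every vector $x$ of $j$ nonnegative integers, $U$ can be split into at most $N$ cells so that any $l,l'$ in one cell satisfy*
$$\sum_{i:\,l_i\ne l'_i}x_i\le|x|/8.$$
*Then $|U|^{3/4}\le50^jN$.*

**Proof.** Assume that $U$ is nonempty, and let $\xi$ be uniform on $U$. For $l\in U$, put
$$q_i(l)=\Pr(\xi_i=l_i\mid\xi_1=l_1,\dots,\xi_{i-1}=l_{i-1}).$$
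Define the *profile* of $l$ to be the vector with entries $\lfloor\log_2(1/q_i(l))\rfloor$. Since $\prod_iq_i(l)=1/|U|$, every profile $x$ satisfies $2^{-|x|}\le2^j/|U|$.

Fix $x$, and choose one representative from each cell of the corresponding partition. Then $\xi$ agrees with some representative $l'$ on some index set $I$ with $\sum_{i\in I}x_i\ge7|x|/8$. There are at most $2^jN$ pairs $(l',I)$.

Fix such a pair. If $\xi$ has profile $x$ and agrees with $l'$ on $I$, then for every $i\in I$ the event
$$E_i=\{\xi_i=l'_i\text{ and }q_i(\xi)\le2^{-x_i}\}$$
occurs. This event is determined by $\xi_1,\dots,\xi_i$. Its conditional probability given $\xi_1,\dots,\xi_{i-1}$ is at most $2^{-x_i}$. So all the $E_i$ with $i\in I$ occur with probability at most $2^{-7|x|/8}$.

It follows that $\xi$ has profile $x$ with probability at most $2^jN2^{-7|x|/8}$. Summing over the profiles that occur,
$$1\le2^jN\left(\frac{2^j}{|U|}\right)^{3/4}\sum_x2^{-|x|/8}\le\left(\frac4{1-2^{-1/8}}\right)^jN\,|U|^{-3/4}.$$
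The constant in parentheses is less than $50$. □

Now let $G$ be as in Theorem 3, and put $N=\mathcal C(\epsilon,G)$. After dividing all functions by $2\epsilon$, we have two properties.

- (G1) $Pg\le1$ for every $g\in G$.
- (G2) For every distribution $Q$, the class $G$ splits into at most $N$ cells of $L^1(Q)$ diameter at most $1$.

We must show that $\tau_k(G)\le C^kN^4$.

The *levels* are the numbers $40,80,160,\dots$, stopping at the first one that is an upper bound for all members of $G$. A *mark* is a pair $(z,t)$, where $z\in Z$ and $t$ is a level. A function $g$ *reaches* the mark if $g(z)\ge t$, and *clears* it if $g(z)\ge2t$. A tuple of marks is *cleared* if a single member of $G$ clears all its entries. Let $T_j$ be the set of cleared $j$-tuples. The empty tuple is cleared, and the zeroth power of any measure gives it mass one.

**Lemma 7** *There is an absolute constant $A\ge1$ with the following property. Let $\mu$ be a measure on marks such that*
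$$\int t^{-1}d\mu\le1\qquad\text{and}\qquad\mu\{b:g\text{ reaches }b\}\le1\quad\text{for all }g\in G.$$
*Then $\mu^j(T_j)\le A^jN^{4/3}$ for all $j\ge0$.*

**Proof.** Let $j\ge1$. There are finitely many levels, so $\mu$ is finite. Choose a positive integer $n$ at least as large as its total mass. Form an array with $j$ rows and $n$ columns of independent entries. Each entry is a mark distributed according to the subprobability measure $\mu/(40n)$, and is blank with the remaining probability. Give a mark $(z,t)$ the weight $1/t$. Call a row *light* if its total weight is at most $1/8$.

If some row is not light, put $U=\emptyset$. Otherwise let $U$ be the set of $l\in\{1,\dots,n\}^j$ for which some $g_l\in G$ clears the entries in positions $(1,l_1),\dots,(j,l_j)$ and reaches no other entry. We estimate $|U|$ from both sides.

*Lower bound.* Fix $l$. The entries that it selects form a cleared tuple with probability $\mu^j(T_j)/(40n)^j$. Condition on these entries, and fix the first $g\in G$ that clears them.

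In each row, $g$ reaches some other entry with probability at most $1/40$. The other entries of the row have expected total weight at most $1/40$, so their weight exceeds $1/10$ with probability at most $1/4$. The selected entry weighs at most $1/40$. Hence, with probability at least $1/2$, the row is light and $g$ reaches no other entry in it. The rows are conditionally independent, so summing over $l$ gives
$$\mathbf E|U|\ge80^{-j}\mu^j(T_j).$$

*Upper bound.* Fix an array with $U\ne\emptyset$, and a nonzero vector $x$ of nonnegative integers. Define a measure on $Z$ by
$$Q_x=\sum_{i=1}^jx_i\sum_{(z,t)\text{ in row }i}\frac{\delta_z}{t}.$$
Its total mass is positive and at most $|x|/8$.

Let $l,l'\in U$ with $l_i\ne l'_i$, and let $(z,t)$ be the entry in position $(i,l_i)$. Then $g_l(z)\ge2t$ and $g_{l'}(z)<t$. Therefore
$$\sum_{i:\,l_i\ne l'_i}x_i\le\int|g_l-g_{l'}|\,dQ_x.$$
Apply (G2) to the normalization of $Q_x$. It splits $U$ into at most $N$ cells, within each of which the integral is at most $|x|/8$. For $x=0$ a single cell will do. Lemma 6 now gives $|U|\le(50^jN)^{4/3}$.

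Comparing the two bounds proves the lemma with $A=80\cdot50^{4/3}$. □

The measure relevant to $\tau_k(G)$ is $\lambda=\sum_tt\,P\otimes\delta_t$, where $t$ runs over the levels. Lemma 7 does not apply to it without loss, because $\int t^{-1}d\lambda$ equals the number of levels. We get around this by applying the lemma twice. The first application uses a measure that discounts high levels, and it identifies regions on which the second application is possible.

**Lemma 8** *For all $j\ge0$, $\lambda^j(T_j)\le2(6A^2)^jN^4$.*

**Proof.** Put $\mu=\sum_t\sqrt t\,P\otimes\delta_t$, so that $d\lambda=\sqrt t\,d\mu$. The levels not exceeding $g(z)$ sum to at most $2g(z)$. By (G1), the marks reached by any $g\in G$ thus have measure at most $2$ under both $\lambda$ and $\mu$. Also $\int t^{-1}d\mu=\sum_tt^{-1/2}<1$. Lemma 7, applied to $\mu/2$, gives
$$\mu^i(T_i)\le(2A)^iN^{4/3}\qquad(i\ge0).\tag{10}$$

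For a tuple $a$ of marks, define the potential
$$\Phi(a)=\sum_{i\ge0}(4A)^{-i}\,\mu^i\{b:\text{the concatenation }(a,b)\text{ is cleared}\}.$$
It depends only on which members of $G$ clear $a$. In particular, it is measurable and does not depend on the order of the entries of $a$. If $a$ is cleared, then (10) and Fubini's theorem give
$$1\le\Phi(a)\le2N^{4/3},\qquad\int\Phi(a,b)\,d\mu(b)=4A(\Phi(a)-1),$$
where the integral is over single marks $b$.

For cleared $a$, let
$$R_a=\{b=(z,t):\Phi(a,b)\ge\Phi(a)/\sqrt t\}.$$
Then
$$\int_{R_a}t^{-1}d\lambda=\int_{R_a}t^{-1/2}d\mu\le\int\frac{\Phi(a,b)}{\Phi(a)}\,d\mu(b)\le4A.$$
So Lemma 7 applies to the restriction of $\lambda/(4A)$ to $R_a$, and yields
$$\lambda^i(T_i\cap R_a^i)\le(4A^2)^iN^{4/3}\qquad(i\ge0).\tag{11}$$

Now take any tuple in $T_j$. Start with $a$ empty. As long as some unused entry of the tuple lies outside $R_a$, add that entry to $a$. Adding an entry of level $t$ divides the potential by more than $\sqrt t$, and $a$ stays cleared. When the process stops,
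$$\prod_{(z,t)\text{ in }a}\sqrt t\le2N^{4/3},\tag{12}$$
and all unused entries lie in $R_a$.

Let $D_i$ be the set of cleared $i$-tuples that satisfy (12). By (10) and $d\lambda=\sqrt t\,d\mu$,
$$\lambda^i(D_i)\le2N^{4/3}\mu^i(T_i)\le2(2A)^iN^{8/3}.$$
Sum over the set of positions occupied by $a$, and integrate the remaining entries using (11). This gives
$$\lambda^j(T_j)\le\sum_{i=0}^j\binom ji\,2(2A)^iN^{8/3}\,(4A^2)^{j-i}N^{4/3}\le2(6A^2)^jN^4.\qquad\square$$

**Proof of Theorem 3.** Given $y_1,\dots,y_k$, choose $g$ maximizing $\prod_ig(y_i)$, and let $I=\{i:g(y_i)\ge80\}$. For $i\in I$, let $t_i$ be the largest level with $2t_i\le g(y_i)$. Then $g(y_i)<4t_i$, and the tuple $((y_i,t_i))_{i\in I}$ is cleared. Hence
$$\max_g\prod_{i=1}^kg(y_i)\le\sum_{I}80^{k-|I|}4^{|I|}\sum_{(t_i)_{i\in I}}\Big(\prod_{i\in I}t_i\Big)\mathbf 1\big\{((y_i,t_i))_{i\in I}\text{ is cleared}\big\}.$$
Integrating with respect to $P^k$ and applying Lemma 8, we get
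$$\tau_k(G)\le\sum_{j=0}^k\binom kj80^{k-j}4^j\lambda^j(T_j)\le2(80+24A^2)^kN^4.$$
Undoing the division by $2\epsilon$ gives the theorem. □

## 8.2 Proof of the distribution-specific bound

We prove Theorem 2. Scale so that $M=1$. We may assume $\gamma<1$, since otherwise $p(\alpha)=0$. We may also assume $2S<e^k$, since otherwise the bound is trivial. For small $c$ we have $16\epsilon\le\gamma/2$ and $k\le\epsilon n\le2k$.

*The cover.* Suppose that $\mathbf F$ contains $\ell=\lfloor2S\rfloor+1$ functions at pairwise $L^1(P)$ distances greater than $16\epsilon$. By the Chernoff bound, a given pair has empirical distance at most $8\epsilon$ on $\vec y$ with probability at most $e^{-2\epsilon n}\le e^{-2k}$. Each of the $\ell$ functions is therefore at empirical distance more than $8\epsilon$ from all the others with probability at least $1-2Se^{-2k}>1/2$. Functions with this property lie in different balls of radius $\epsilon^2$. This gives $S>\ell/2>S$, a contradiction.

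A maximal separated set thus provides a map $\pi$ with at most $2S$ values and $P|f-\pi f|\le16\epsilon$. Define $G$ and $G_h$ as in Lemma 3 and its proof.

*The products.* Fix $h$. Call $g\in G_h$ *light* if $\sum_{i\le n}g(y_i)\le65k$. For a set $I$ of $k$ indices, condition on $(y_i)_{i\in I}$ and choose $g$ maximizing $\prod_{i\in I}g(y_i)$. The other $n-k$ values of $g$ have expected sum at most $32k$, so $g$ is light with probability at least $1/2$. Hence
$$\frac12\binom nk\tau_k(G_h)\le\mathbf E\sum_{|I|=k}\ \max_{g\text{ light}}\ \prod_{i\in I}g(y_i),$$
where an empty maximum is zero.

Given $\vec y$, choose at most $\mathcal N(\epsilon^2,\mathbf F_{|\vec y})$ light representatives so that each light $g$ has a representative $g'$ with $\sum_i|g-g'|(y_i)\le2n\epsilon^2\le4k\epsilon$. Since $g\le(g'+\epsilon)(1+|g-g'|/\epsilon)$,
$$\prod_{i\in I}g(y_i)\le e^{4k}\prod_{i\in I}(g'(y_i)+\epsilon).$$
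For each representative, the sum over $I$ of the last product is at most $(67k)^k/k!\le(67e)^k$. As $\binom nk\ge\epsilon^{-k}$, we obtain
$$\tau_k(G_h)\le2S(67e^5\epsilon)^k,\qquad\tau_k(G)\le4S^2(67e^5\epsilon)^k.$$

Lemma 5 now gives
$$p(\alpha)\le2Sp_1(\beta)+4S^2(268e^5c)^k.$$
Choose $c$ so that $268e^5c\le e^{-2}$. Since $2S<e^k$, the last term is at most $2Se^{-k}$. □
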